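# Fast Selective Scan: Computing Mamba at the Square Root of Its State Size

Claude

*Autonomous unpublished manuscript*

## Abstract

State space models are a leading alternative to attention. The core of Mamba [Gu and Dao, 2023] is the *selective scan*, which takes $\Theta(LDN)$ operations on $L$ tokens with $D$ channels and state size $N$. It has no known efficient formulation through convolutions or matrix products, and its successors restricted the layer in order to obtain one.

We show that, for every $\gamma>0$, the scan and all of its gradients can be computed to inverse-polynomial error in time $\widetilde O(LDN^{1/2+\gamma})$, provided $D$ is a large enough polynomial in $N$. For arbitrary $L,D\ge N$, the time is $\widetilde O(LDN^{0.69})$. The algorithm combines polynomial interpolation in the decay rates with rectangular matrix multiplication.

We also prove that the exponent $1/2$ is optimal under the 3-uniform hyperclique hypothesis. Finally, the speedup needs both real decay rates and approximation. With complex rates, the naive scan is essentially optimal under SETH. For exact computation by straight-line programs, it is optimal unconditionally.

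## 1 Introduction

Many recent language models replace some or all of their attention layers by linear recurrences. Examples include Mamba [GD23], gated linear attention [YWS+24], Mamba-2 [DG24] and Jamba [LLB+24]. These layers run in time linear in the sequence length, but they must compress the past into a state of fixed size. A larger state gives better recall [AEZ+24], so it is important to know what a larger state costs.

**Selective Scan Computation.** A Mamba layer has a learned matrix of decay rates $A\in\mathbb R_{\ge0}^{D\times N}$. From its input it derives step sizes $\Delta\in\mathbb R_{\ge 0}^{L\times D}$, values $U\in\mathbb R^{L\times D}$, and write and read vectors $B,C\in\mathbb R^{L\times N}$. Starting from $H_0=0$, it computes

$$H_t[c,n]=e^{-\Delta_{t,c}A_{c,n}}H_{t-1}[c,n]+U_{t,c}B_{t,n},\qquad Y_{t,c}=\sum_{n=1}^N C_{t,n}H_t[c,n].$$

With $\tau_{t,c}:=\sum_{s\le t}\Delta_{s,c}$, this unrolls to

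$$Y_{t,c}=\sum_{s\le t}\sum_{n=1}^N C_{t,n}B_{s,n}U_{s,c}\,e^{-A_{c,n}(\tau_{t,c}-\tau_{s,c})}.\tag{1}$$

We assume throughout that $N\le\min\{L,D\}$, as is the case in practice. The input and output then have $O(LD)$ entries, while the scan spends $\Theta(N)$ operations on each output.

Related layers avoid this factor. Time-invariant models are convolutions [GGR22]. Mamba-2 and gated linear attention reduce to matrix products. Both [DG24] and [YWS+24] identify the lack of such a reduction as the obstacle to scaling Mamba's state, and both use a more restricted decay for this reason. To our knowledge, no asymptotically faster algorithm and no nontrivial lower bound were known for the original layer. We ask:

*Can the selective scan be computed in time sublinear in the state size per output, and if so, with what exponent?*

**Formulation of the Problem.**

**Definition 1.1** (Approximate Selective Scan, $\mathsf{AScan}$). Let $M\ge2$ and $\epsilon\in(0,1/2)$. The input consists of $\Delta,A,U,B,C$ as above, with entries of absolute value at most $M$. The goal is to output $\widetilde Y$ with $\|\widetilde Y-Y\|_\infty\le\epsilon$.

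In the *gradient version*, we also receive $Z\in[-M,M]^{L\times D}$. The goal is to output the gradient of $\langle Z,Y\rangle$ with respect to $\Delta,A,U,B,C$, with every entry correct to within $\epsilon$.

**Remark 1.2.** Mamba stores the negative of our $A$. It obtains $B,C,\Delta$ from projections of the layer input $X$, and its implementation sets $U=\Delta\circ X$. Our algorithm does not use these relations, and our conditional lower bounds survive them (Remark A.4). Remark B.2 treats the zero-order hold discretization.

**Our Results.** We write $\widetilde O$ to hide factors polynomial in $\log(LDM/\epsilon)$, and $\omega$ for the exponent of matrix multiplication.

**Theorem 1.3** (main result, upper bound). *For every $\gamma>0$ there is a constant $\kappa$ such that $\mathsf{AScan}$ and its gradient version can be solved deterministically in time*

1. *$\widetilde O(LDN^{1/2+\gamma})$ if $D\ge N^{\kappa}$;*
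2. *$\widetilde O(LDN^{0.53})$ if $L\ge N^{\kappa}$;*
3. *$\widetilde O(LDN^{0.69})$ in all cases.*

*If $\omega=2$, the first bound holds in all cases.*

The entries need not be small, since the time is polylogarithmic in $M$. The square root cannot be improved, however large a polynomial in $N$ we take $L$ and $D$ to be.

**Theorem 1.4** (main result, lower bound). *Assume the 3-uniform hyperclique hypothesis. For all rational $\ell,d\ge1$ and all $\gamma>0$, no algorithm solves $\mathsf{AScan}$ with $L=\Theta(N^\ell)$, $D=\Theta(N^d)$, $M=O(\log L)$ and $\epsilon=L^{-2}$ in time $O(LDN^{1/2-\gamma})$. This holds even if $A\in\{1,2\}^{D\times N}$ and all channels share their step sizes.*

Under this hypothesis, the optimal exponent of $N$ therefore tends to exactly $1/2$ as $d$ grows. When $L=D=N$, the scan needs time $N^{2.5-o(1)}$. This exceeds the $N^{\omega+o(1)}$ cost of full softmax attention on matrices of the same size.

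Three further results locate the source of the cost. The first shows that the square root comes from letting each channel learn its own rates.

**Theorem 1.5** (shared rates). *If all rows of $A$ are equal, then for every $\gamma>0$, $\mathsf{AScan}$ can be solved in time $\widetilde O(LDN^{\omega-2+\gamma})$. If also $D\ge N^\kappa$, for a constant $\kappa$ depending on $\gamma$, the time is $\widetilde O(LDN^{\gamma})$. The step sizes may still differ between channels.*

The other two show that the speedup disappears if the rates are complex or if no error is allowed.

**Theorem 1.6** (complex rates). *Assume $\mathsf{SETH}$. For all $\ell,d\ge1$ and $\gamma>0$ there is a constant $c_1$ with the following property. If $A$ may have complex entries with nonnegative real part, then no algorithm solves $\mathsf{AScan}$ with $L=\Theta(N^\ell)$, $D=\Theta(N^d)$ and $M=1/\epsilon=N^{c_1}$ in time $O(LDN^{1-\gamma})$.*

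**Theorem 1.7** (exact computation). *Consider a straight-line program over $\mathbb R$ with operations $+,-,\times,\div,\exp,\log$. If it computes $Y$ exactly on a nonempty open set of inputs, then it evaluates $\exp$ or $\log$ at least $(L-1)DN$ times.*

**Technique Overview: Why Earlier Methods Do Not Apply.** The Fourier transform needs dynamics that are invariant under time shifts, which the scan's are not. Chunkwise algorithms need the gate $(e^{-\Delta_{t,c}A_{c,n}})_{c,n}$ to have rank one, so that it can be absorbed into the other inputs. Mamba's gate can have full rank. It has no good low-rank approximation either: with large step sizes and $A\in\{0,1\}^{D\times N}$, it is close to an arbitrary Boolean matrix.

**Technique Overview: Combining Interpolation and Rectangular Matrix Multiplication.** We keep the full-rank part and remove its dependence on time. Polynomial interpolation in the rate gives

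$$e^{-ax}\approx\sum_{r}\phi_r(a)\,e^{-\mu_rx}$$

with polylogarithmically many terms. In each term of the resulting expansion of (1), the decay no longer involves $n$, so it only rescales inputs and outputs. What remains is a scan without decay, whose state is multiplied entrywise by a fixed matrix $\phi_r(A)$ before it is read.

We split this scan into interactions between $b$ write steps and $b$ read steps. Such an interaction can be handled by listing its $b^2$ pairs of steps, or by forming the state once. With ideal matrix multiplication, these methods cost $b$ and $N/b$ per output, respectively. The better of the two is at most $\sqrt N$.

The lower bound uses the point where the two costs meet. When $b=\sqrt N$, there is one state coordinate for each pair of a read step and a write step. Then $A$ can store an arbitrary relation among a channel, a read step and a write step. This is enough to count tetrahedra in a hypergraph.

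**Roadmap.** Section 2 discusses related work, and Section 3 collects our tools. Section 4 solves the case without decay, and Section 5 concludes. The appendix proves the lower bounds and completes the algorithm.

## 2 Related Work

**Algorithms for Linear Recurrent Layers.** S4 [GGR22] evaluates a time-invariant model by the Fourier transform. Mamba [GD23] uses a parallel scan with $\Theta(LDN)$ work. Chunkwise algorithms [HDLL22, YWS+24, DG24] treat nearby tokens pairwise and distant tokens through the state. Section 4 uses the same division, with a pairwise method that permits a full-rank weight matrix. The parallel complexity of these models is studied in [MPS24], whereas we study total work.

**Polynomial Approximation of Exponentials.** Interpolating $e^{-ax}$ on geometrically growing intervals goes back to Rokhlin's fast Laplace transform [Rok88], and Lemma 3.2 is a version of that idea. Alman and Song [AS23] use polynomials to approximate attention matrices by low-rank ones. In [AS25] they use polynomials to write a matrix of high rank as a short sum of diagonally rescaled Toeplitz matrices. We use decompositions of this general kind, with block forms (Section B.1) and Fourier matrices (Section A.3) as the structured pieces.

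**Matrix Multiplication and Fine-Grained Complexity.** Balancing two algorithms through a rectangular product is a classical technique [Mat91, Zwi02]. The exponent $0.53$ in Theorem 1.3 comes from the same equation as Zwick's exponent for shortest paths. A recent preprint [Ope26] proves $\omega\le9/4$, which would improve our third bound, but we do not rely on it. The hyperclique hypothesis is due to [LVW18]. We do not use the 3SUM or APSP hypotheses, for which polynomial improvements have been found (see [KL26]).

## 3 Preliminaries

Section 3.1 fixes notation. Section 3.2 approximates the decay. Section 3.3 states the matrix multiplication bounds, and Section 3.4 decomposes the causal mask.

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$. The symbols $\circ$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_\infty$ denote the entrywise product, inner product and maximum norm. For a set $I$, the matrix $X_I$ consists of the rows of $X$ indexed by $I$. Inputs are fixed-point numbers with $\widetilde O(1)$ bits, and time is measured on a word RAM.

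**Fact 3.1.** *Suppose two inputs have entries bounded by $M$, satisfy $\Delta\ge0$ and $\operatorname{Re}A\ge0$, and differ entrywise by at most $\eta$. Then their outputs differ entrywise by at most $\mathrm{poly}(L,M)\cdot\eta$.*

*Proof.* The set of such inputs is convex. On it, every exponential in (1) has modulus at most one, so all partial derivatives of (1) are bounded by $\mathrm{poly}(L,M)$. Each output depends on $\mathrm{poly}(L)$ input entries. ∎

### 3.2 Polynomial Interpolation in the Decay Rate

**Lemma 3.2.** *Let $M,S\ge2$ and $\delta\in(0,1/4)$. There are $R=O(\log(1/\delta)\log(MS/\delta))$ rates $\mu_r\ge0$ and functions $\phi_r$ such that*

$$\Big|e^{-ax}-\sum_{r=1}^R\phi_r(a)e^{-\mu_rx}\Big|\le\delta\qquad\text{for all }a\in[0,M],\ x\in[0,S].$$

*With $q=\lceil\log_2(1/\delta)\rceil$, each $\phi_r$ is an explicit polynomial of degree less than $q$ on one interval and zero elsewhere. Moreover $|\phi_r|\le q^q$.*

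*Proof.* For $a<\delta/S$ we have $|e^{-ax}-1|\le\delta$. On this interval we use one term, with $\mu=0$ and $\phi=1$.

Cover the rest of $[0,M]$ by $O(\log(MS/\delta))$ disjoint intervals of the form $[m,3m/2)$. In each, take $q$ equally spaced nodes from $m$ to $3m/2$ as rates. Let the corresponding $\phi_r$ be the Lagrange basis polynomials, restricted to the interval. Each is a product of $q-1$ factors of absolute value at most $q$.

The remainder formula for interpolation, applied to $a\mapsto e^{-ax}$, bounds the error by

$$\frac{x^qe^{-mx}}{q!}\Big(\frac m2\Big)^q=2^{-q}\cdot\frac{(mx)^q}{q!}e^{-mx}\le2^{-q}\le\delta.\qquad∎$$

### 3.3 Rectangular Matrix Multiplication

Let $\mathcal T(p,q,r)$ be the arithmetic cost of a matrix product whose three dimensions are $p,q,r$, maximized over their orderings. We include the cost of reading the inputs and writing the output. Let $\omega(\beta)$ be the least exponent with $\mathcal T(m,\lceil m^\beta\rceil,m)\le m^{\omega(\beta)+o(1)}$. This exponent does not depend on the ordering.

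**Fact 3.3.** *The following bounds hold over $\mathbb Q$.*

1. *$\omega=\omega(1)<2.373$* [LG14].
2. *$\omega(0.313)=2$ and $\omega(0.5286)<2.058$* [LU18].
3. *$\omega(\beta)-\beta\to1$ as $\beta\to\infty$* [LR83].

By the third bound, for every $\gamma>0$ there is an integer $\kappa$ such that

$$\mathcal T(P,m,m)=O(Pm^{1+\gamma})\qquad\text{whenever }P\ge m^\kappa.\tag{2}$$

Indeed, choose $\kappa$ with $\omega(\kappa)<\kappa+1+\gamma$, and cut the long dimension into pieces of length $m^\kappa$.

These bounds come from recursive bilinear algorithms with rational coefficients. They therefore multiply matrices of $\widetilde O(1)$-bit numbers exactly, with an $\widetilde O(1)$ overhead in time.

### 3.4 Block Families

**Definition 3.4** (Block family). A *block family of width $b$* is a list of at most $L/b$ pairs $(I_k,J_k)$ of $b$-element subsets of $[L]$. The sets $I_k$ are pairwise disjoint, and so are the sets $J_k$.

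**Fact 3.5.** *Let $L$ be a power of two. There are $1+\log_2L$ block families whose rectangles $I_k\times J_k$ together partition $\{(t,s):s\le t\}$. Each rectangle has a pivot $p_k$ such that $s\le p_k\le t$ for all $(t,s)\in I_k\times J_k$.*

*Proof.* One family covers the diagonal, with $I_k=J_k=\{k\}$. For each $b=1,2,4,\dots,L/2$, another family lets $J_k$ and $I_k$ be the left and right halves of the $k$-th dyadic interval of length $2b$. A pair $s<t$ lies in opposite halves of exactly one dyadic interval. In all cases take $p_k=\max J_k$. ∎

## 4 How to Compute the Scan without Decay

We first consider one block family, with the decay replaced by a fixed weight matrix. Writing the problem as a multilinear form lets us treat the forward and backward passes together.

**Definition 4.1** (Block form). Fix a block family of width $b$. For $Z,U\in\mathbb R^{L\times D}$, $C,B\in\mathbb R^{L\times N}$ and $W\in\mathbb R^{D\times N}$, let

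$$\Psi(Z,U,C,B,W):=\sum_k\sum_{t\in I_k}\sum_{s\in J_k}\sum_{c,n}Z_{t,c}U_{s,c}C_{t,n}B_{s,n}W_{c,n}.$$

We write $\nabla\Psi$ for its gradient with respect to all five matrices.

**Claim 4.2** (Short blocks). *$\nabla\Psi$ can be computed in $O(\mathcal T(Lb,D,N))$ operations.*

*Proof.* Let $\mathcal P=\bigcup_kI_k\times J_k$, so that $|\mathcal P|\le Lb$. Define $E\in\mathbb R^{\mathcal P\times D}$ and $F\in\mathbb R^{\mathcal P\times N}$ by

$$E_{(t,s),c}=Z_{t,c}U_{s,c},\qquad F_{(t,s),n}=C_{t,n}B_{s,n}.$$

Then $\Psi=\langle W,E^\top F\rangle$. Its gradients with respect to $W,E,F$ are $E^\top F$, $FW^\top$ and $EW$. Each is one product with dimensions $|\mathcal P|,D,N$.

The chain rule gives the other gradients in $O(|\mathcal P|(D+N))$ further operations. For example,

$$\frac{\partial\Psi}{\partial Z_{t,c}}=\sum_{s:(t,s)\in\mathcal P}U_{s,c}\,(FW^\top)_{(t,s),c}.\qquad∎$$

**Claim 4.3** (Long blocks). *$\nabla\Psi$ can be computed in $O((L/b)\,\mathcal T(b,D,N))$ operations.*

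*Proof.* For each $k$, form the $D\times N$ matrices $S_k=U_{J_k}^\top B_{J_k}$ and $T_k=Z_{I_k}^\top C_{I_k}$. Then $\Psi=\sum_k\langle W,S_k\circ T_k\rangle$. Hence $\nabla_W\Psi=\sum_kS_k\circ T_k$, and

$$\nabla_{Z_{I_k}}\Psi=C_{I_k}(W\circ S_k)^\top,\qquad\nabla_{C_{I_k}}\Psi=Z_{I_k}(W\circ S_k),$$

$$\nabla_{U_{J_k}}\Psi=B_{J_k}(W\circ T_k)^\top,\qquad\nabla_{B_{J_k}}\Psi=U_{J_k}(W\circ T_k).$$

All other rows of these gradients vanish. Each block needs six products with dimensions $b,D,N$. ∎

**Lemma 4.4** (Running time). *For an integer $b_0\in[L]$, let*

$$\mathcal C(b_0):=\mathcal T(Lb_0,D,N)+(L/b_0)\,\mathcal T(b_0,D,N).$$

*For a block family of any width, $\nabla\Psi$ can be computed in $O(\mathcal C(b_0))$ operations.*

*Proof.* If $b\le b_0$, use Claim 4.2. Otherwise use Claim 4.3, together with $\mathcal T(b,D,N)=O((b/b_0)\,\mathcal T(b_0,D,N))$. ∎

## 5 Conclusion

Mamba's selective scan can be reduced to matrix multiplication once an inverse-polynomial error is allowed. When the width is a large polynomial in the state size, the cost per output is essentially $1$ for shared rates, $\sqrt N$ for general real rates, and $N$ for complex rates. The last two costs are optimal under standard hypotheses. Thus restricting the decay, as later architectures do, gives an asymptotic gain in this regime, but the gain is $\sqrt N$ rather than $N$. It remains to determine the exact exponent when $L$, $D$ and $N$ are comparable.

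# Appendix

**Roadmap.** Section A proves Theorems 1.4, 1.6 and 1.7. Section B restores the decay and proves Theorems 1.3 and 1.5. Section C discusses limitations.

## A Hardness of the Selective Scan

Section A.1 states the hypotheses. Sections A.2, A.3 and A.4 treat real rates, complex rates and exact computation.

### A.1 Hypotheses

An *$h$-clique* in a 3-uniform hypergraph is a set of $h$ vertices, every three of which form an edge.

**Hypothesis A.1** (3-uniform hyperclique hypothesis [LVW18]). *For every $h\ge4$ and $\gamma>0$, no algorithm detects an $h$-clique in a 3-uniform hypergraph on $v$ vertices in time $O(v^{h-\gamma})$.*

Refuting this hypothesis would give a $2^{(1-\Omega(1))n}$ time algorithm for Max-3-SAT on $n$ variables [LVW18].

**Hypothesis A.2** ($\mathsf{SETH}$ [IP01]). *There is no $\gamma>0$ such that, for every $k$, $k$-SAT on $n$ variables can be solved in time $O(2^{(1-\gamma)n})$.*

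**Fact A.3** (Orthogonal vectors [Wil05, IPZ01]). *Assume $\mathsf{SETH}$. For all $\ell_1,\ell_2,\gamma>0$ there is a constant $c_0$ with the following property. Given lists $\mathcal X,\mathcal Y$ of $\Theta(N^{\ell_1})$ and $\Theta(N^{\ell_2})$ vectors in $\{0,1\}^{c_0\log_2N}$, one cannot decide in time $O(N^{\ell_1+\ell_2-\gamma})$ whether some $x\in\mathcal X$ and $y\in\mathcal Y$ are orthogonal.*

The usual statement has $\ell_1=\ell_2$. The version above follows by cutting one list into pieces.

### A.2 Real Rates

*Proof of Theorem 1.4.* We may assume $\gamma<1/2$. Choose a positive integer $p$ such that $2p\ell$ and $2pd$ are integers, and let $h=(2\ell+2d+1)p$. We reduce $h$-clique detection on a vertex set $V$, with $|V|=v$, to one scan.

**Four groups of vertices.** Write an $h$-tuple of vertices as $(k,c,i,j)$, where

$$k\in V^{(2\ell-1)p},\qquad c\in V^{2dp},\qquad i,j\in V^p.$$

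For any three of these tuples, let $F(\cdot,\cdot,\cdot)\in\{0,1\}$ indicate that their concatenation consists of distinct vertices and is a clique. Any three positions of the $h$-tuple lie in at most three groups. So the number of ordered $h$-cliques is

$$\sum_{k,i,c}F(k,i,c)\,G(k,i,c),\qquad G(k,i,c):=\sum_jF(k,j,c)\,F(k,i,j)\,F(i,j,c).\tag{3}$$

**The instance.** Let $b=v^p$. The channels are the tuples $c$, and the state coordinates are the pairs $(i,j)$. Thus $N=b^2$ and $D=N^d$. Set

$$A_{c,(i,j)}=2-F(i,j,c).$$

The sequence has one segment of $2b+2$ steps for each $k$, so $L=\Theta(N^\ell)$. Let $\sigma=\lceil\ln(8bL)\rceil$. Segment $k$ consists of the following steps, where every unspecified input is zero.

1. A *reset* step, with $\Delta_{t,c}=\sigma$.
2. For each $j$, a *write* step, with $U_{t,c}=F(k,j,c)$ and $B_{t,(i',j')}=\mathbf 1[j'=j]\,F(k,i',j)$.
3. A *filter* step, with $\Delta_{t,c}=\sigma$.
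4. For each $i$, a *read* step, with $C_{t,(i',j')}=\mathbf 1[i'=i]$.

**Correctness.** Every state entry always lies in $[0,L]$. Since $A\ge1$ entrywise, the reset leaves entries in $[0,Le^{-\sigma}]$. After the writes,

$$H[c,(i,j)]=F(k,j,c)F(k,i,j)+\xi_{c,i,j},\qquad0\le\xi_{c,i,j}\le Le^{-\sigma}.$$

The filter multiplies this entry by $e^{-\sigma}$ if $F(i,j,c)=1$, and by $e^{-2\sigma}$ otherwise. At the read step $t$ for $(k,i)$, we therefore have

$$|e^\sigma Y_{t,c}-G(k,i,c)|\le be^{-\sigma}+bLe^{-\sigma}\le1/4.$$

Also $e^\sigma\epsilon=O(b/L)=o(1)$. Rounding $e^\sigma\widetilde Y_{t,c}$ thus recovers the integer $G(k,i,c)$, and (3) gives the number of cliques.

**Running time.** Building the instance and evaluating (3) take time $\widetilde O(LD)$. We have $LD\sqrt N=\Theta(v^h)$ and $N=v^{2p}$. A scan in time $O(LDN^{1/2-\gamma})$ would therefore detect $h$-cliques in time $O(v^{h-2p\gamma})$, contradicting Hypothesis A.1. ∎

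### A.3 Complex Rates

*Proof of Theorem 1.6.* We may assume $\gamma<1$. Apply Fact A.3 with exponents $\ell$ and $d+1$ and saving $\gamma/2$. This gives instances with $|\mathcal X|=\Theta(N^\ell)$ and $|\mathcal Y|=DN$ in dimension $c_0\log_2N$. We will count, for every $x\in\mathcal X$, the vectors of $\mathcal Y$ orthogonal to $x$.

**From orthogonality to parities.** Let $\theta=\gamma/6$. After padding with zeros, split the coordinates into $g=\lceil\theta\log_2N\rceil$ groups of $z=\lceil c_0/\theta\rceil$ coordinates. Let $m=g2^z$, and identify $[m]$ with $[g]\times\{0,1\}^z$. For $S\subseteq[g]$, define $p(x),q_S(y)\in\{0,1\}^m$ as follows.

- Entry $(a,w)$ of $p(x)$ is one if group $a$ of $x$ equals $w$.
- Entry $(a,w)$ of $q_S(y)$ is one if $a\in S$ and group $a$ of $y$ is not orthogonal to $w$.

Then $\langle p(x),q_S(y)\rangle$ counts the groups in $S$ on which $x$ and $y$ intersect. Hence

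$$\mathbf 1[\langle x,y\rangle=0]=2^{-g}\sum_{S\subseteq[g]}(-1)^{\langle p(x),q_S(y)\rangle}.\tag{4}$$

**From parities to phases.** Let $P\ge6$ be an even constant, chosen below. For $p,q\in\{0,1\}^m$, put

$$\lambda(p)=\sum_{i=1}^mp_iP^i,\qquad\nu(q)=\sum_{j=1}^mq_jP^{-j},\qquad\rho_i(q)=\sum_{j>i}q_jP^{i-j}.$$

In the product $\lambda(p)\nu(q)$, the terms with $i>j$ are even integers. Therefore

$$\lambda(p)\nu(q)\equiv\langle p,q\rangle+\sum_ip_i\rho_i(q)\pmod 2.$$

Let $\zeta_i(q)=e^{\mathrm i\pi\rho_i(q)}-1$, so that $|\zeta_i(q)|\le\eta:=\pi/(P-1)<1$. For $T\subseteq[m]$, write $p_T$ and $\zeta_T$ for the products over $i\in T$. We obtain

$$(-1)^{\langle p,q\rangle}=e^{-\mathrm i\pi\lambda(p)\nu(q)}\prod_{i=1}^m\big(1+p_i\zeta_i(q)\big)=\sum_{T\subseteq[m]}p_T\,\zeta_T(q)\,e^{-\mathrm i\pi\lambda(p)\nu(q)}.\tag{5}$$

**Truncation.** Let $r=\lceil g/z\rceil$. Let $\mathcal F$ consist of the sets $T$ of size at most $r$ that have at most one element in each group. Then $|\mathcal F|\le2^g2^{zr}\le2^{2g+z}$.

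The vector $p(x)$ has exactly one nonzero entry in each group. Restricting (5) to $T\in\mathcal F$ therefore causes error at most

$$2^g\eta^r\le(2\eta^{1/z})^g.$$

Since $g\ge\theta\log_2N$, a large enough constant $P$ makes this at most $1/(8DN)$. With this choice, $\lambda(p)\le P^{m+1}=N^{O(1)}$.

By (4) and (5), the number of vectors orthogonal to $x$ is within $1/8$ of

$$2^{-g}\sum_{S\subseteq[g]}\sum_{T\in\mathcal F}p_T(x)\sum_{y\in\mathcal Y}\zeta_T(q_S(y))\,e^{-\mathrm i\pi\lambda(p(x))\nu(q_S(y))}.\tag{6}$$

**The scans.** Index $\mathcal Y$ as $y_{c,n}$, and fix $S$ and $T$. Set

$$A_{c,n}=\mathrm i\pi\nu(q_S(y_{c,n})),\qquad W_{c,n}=\zeta_T(q_S(y_{c,n})).$$

In steps $t=1,\dots,N$, take $\Delta_{t,c}=0$, $B_{t,n}=\mathbf 1[n=t]$ and $U_{t,c}=W_{c,t}$. This loads the state $H_N=W$.

Sort $\mathcal X$ by $\lambda(p(x))$. Add one step for each $x$, with $U_{t,c}=0$ and $C_{t,n}=1$, and choose its step size so that $\tau_{t,c}=\lambda(p(x))$. At that step, $\sum_cY_{t,c}$ is the innermost sum of (6). To keep $U$ real, run one scan for $\operatorname{Re}W$ and one for $\operatorname{Im}W$.

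Each scan has length $N+|\mathcal X|=\Theta(N^\ell)$ and polynomially bounded entries. By Fact 3.1, its inputs can be rounded to $O(\log N)$ bits. For a large enough constant $c_1$, error $N^{-c_1}$ per output determines (6) to within $1/8$. Rounding then gives all the counts exactly.

There are $2\cdot2^g|\mathcal F|=O(N^{3\theta})=O(N^{\gamma/2})$ scans, each built in time $\widetilde O(LD)$. If each ran in time $O(LDN^{1-\gamma})$, the total would be $O(N^{\ell+d+1-\gamma/2})$. This contradicts Fact A.3. ∎

**Remark A.4** (Mamba's parametrization). Both reductions apply to a layer with

$$B=XW_B,\qquad C=XW_C,\qquad\Delta=\mathrm{softplus}(XW_\Delta),\qquad U=\Delta\circ X,$$

with polynomially bounded entries and inverse-polynomial error. In both, all channels share a step size $\Delta_t$. By Fact 3.1, we can replace each zero step size by a small inverse polynomial. Set $X_{t,c}=U_{t,c}/\Delta_t$, and append $2N+1=O(D)$ channels that hold $B_t$, $C_t$ and $\mathrm{softplus}^{-1}(\Delta_t)$. The three projections select these channels, and $W_\Delta$ has rank one.

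### A.4 Exact Computation

*Proof of Theorem 1.7.* Restrict to an open ball of inputs on which the program is correct. All intermediate values are analytic there. Let $\mathbb K_0$ be the field of rational functions of the inputs. Suppose the program evaluates $\exp$ or $\log$ a total of $m$ times, and let $\mathbb K$ be generated over $\mathbb K_0$ by the results.

The field $\mathbb K$ contains all outputs and has transcendence degree at most $m$ over $\mathbb K_0$. It is closed under partial derivatives, by induction along the program, since $\partial e^f=e^f\partial f$ and $\partial\log f=\partial f/f$. By (1), it therefore contains

$$\frac{\partial^3Y_{t,c}}{\partial C_{t,n}\,\partial B_{t-1,n}\,\partial U_{t-1,c}}=e^{-\Delta_{t,c}A_{c,n}}\qquad(2\le t\le L,\ c\in[D],\ n\in[N]).$$

It remains to show that these $(L-1)DN$ functions are algebraically independent over $\mathbb K_0$.

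After clearing denominators, a relation would read $\sum_jP_je^{-Q_j}=0$, with nonzero polynomials $P_j$ and distinct quadratic forms $Q_j$. By analyticity it would hold on the whole input space. Choose a point $x$ at which every $P_j$ is nonzero and the values $Q_j(x)$ are distinct. Along the ray $\lambda x$ with $\lambda\to\infty$, the term with the smallest $Q_j(x)$ dominates the others. So the sum does not vanish identically, a contradiction. ∎

## B How to Handle the Decay

Section B.1 expands the scan into block forms. Section B.2 proves the main upper bound, and Section B.3 treats shared rates.

### B.1 Expanding the Scan into Rescaled Block Forms

For fixed $\Delta$ and $A$, define the multilinear form

$$\Phi(Z,U,C,B,W):=\sum_{s\le t}\sum_{c,n}Z_{t,c}U_{s,c}C_{t,n}B_{s,n}W_{c,n}\,e^{-A_{c,n}(\tau_{t,c}-\tau_{s,c})}.$$

**Lemma B.1.** *Suppose all entries are bounded by $M$. For any $b_0\in[L]$, the gradient of $\Phi$ with respect to $Z,U,C,B,W$ can be computed to entrywise error $\epsilon$ in time $\widetilde O(\mathcal C(b_0))$.*

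*Proof.* Pad the sequence with zeros so that $L$ is a power of two. Apply Lemma 3.2 with $S=LM$ and $\delta=\epsilon/(2L^2DNM^4)$.

For each family $f$ of Fact 3.5 and each $r\in[R]$, define

$$Z^{f,r}_{t,c}=Z_{t,c}\,e^{-\mu_r(\tau_{t,c}-\tau_{p_k,c})}\quad(t\in I_k),\qquad U^{f,r}_{s,c}=U_{s,c}\,e^{-\mu_r(\tau_{p_k,c}-\tau_{s,c})}\quad(s\in J_k).$$

All other rows are zero. Let $W^r_{c,n}=W_{c,n}\,\phi_r(A_{c,n})$. With $\Psi_f$ denoting the block form of family $f$, set

$$\widetilde\Phi:=\sum_f\sum_{r=1}^R\Psi_f(Z^{f,r},U^{f,r},C,B,W^r).$$

**Error.** Each pair $s\le t$ lies in exactly one rectangle. So the coefficient of $Z_{t,c}U_{s,c}C_{t,n}B_{s,n}W_{c,n}$ in $\widetilde\Phi$ is

$$\sum_r\phi_r(A_{c,n})\,e^{-\mu_r(\tau_{t,c}-\tau_{s,c})}.$$

By Lemma 3.2, this is within $\delta$ of its coefficient in $\Phi$.

Since $s\le p_k\le t$, both exponential scaling factors lie in $[0,1]$. Also $|\phi_r|\le q^q$. We can thus round all three kinds of scaling factor to $\widetilde O(1)$ bits, changing each coefficient by at most another $\delta$.

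A partial derivative of either form has at most $L^2DN$ monomials, each of absolute value at most $M^4$. Hence the two gradients differ entrywise by at most $2\delta L^2DNM^4=\epsilon$.

**Time.** There are $O(R\log L)=\widetilde O(1)$ block forms. Lemma 4.4 computes the gradient of each one exactly. We multiply these gradients entrywise by the corresponding scaling factors and add them, which gives $\nabla\widetilde\Phi$. ∎

### B.2 Main Result

*Proof of Theorem 1.3.* We first reduce both versions of the problem to Lemma B.1, and then choose $b_0$.

**Outputs and gradients.** Let $\mathbf 1$ be the all-ones $D\times N$ matrix. By (1),

$$\mathcal L:=\langle Z,Y\rangle=\Phi(Z,U,C,B,\mathbf 1).$$

One call to Lemma B.1 gives $Y=\nabla_Z\Phi$ and the gradients of $\mathcal L$ with respect to $U,B,C$. Differentiating the exponential with respect to the rate gives

$$\nabla_A\mathcal L=\nabla_W\Phi(Z,\tau\circ U,C,B,\mathbf 1)-\nabla_W\Phi(\tau\circ Z,U,C,B,\mathbf 1).$$

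Differentiating it with respect to the elapsed times gives

$$\nabla_\tau\mathcal L=U\circ\nabla_U\Phi(Z,U,C,B,A)-Z\circ\nabla_Z\Phi(Z,U,C,B,A).$$

Finally, $\partial\mathcal L/\partial\Delta_{s,c}=\sum_{t\ge s}(\nabla_\tau\mathcal L)_{t,c}$. Four calls therefore suffice, with entry bound $LM^2$ and error $\epsilon/(2LM)$. The total time is $\widetilde O(\mathcal C(b_0))$.

**Wide layers.** Let $\kappa$ be large enough that (2) holds with $\min\{\gamma,0.001\}$ in place of $\gamma$. If $D\ge N^\kappa$, take $b_0=\lceil\sqrt N\rceil$. Then

$$\mathcal C(b_0)=O\Big(\frac{Lb_0}N+\frac L{b_0}\Big)\cdot\mathcal T(N,D,N)=O(LDN^{1/2+\gamma}).$$

The first step cuts or pads the first dimension of each product to $N$, and the second step uses (2).

**Other shapes.** Take $b_0=\lceil N^\beta\rceil$ with $0<\beta<1$, and cut the channels into groups of $N$. Then

$$(L/b_0)\,\mathcal T(b_0,D,N)\le LD\,N^{\omega(\beta)-1-\beta+o(1)},\qquad\mathcal T(Lb_0,D,N)\le LD\,N^{\beta+\omega-2+o(1)}.$$

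For $\beta=0.313$, Fact 3.3 bounds the two exponents by $0.687+o(1)$ and $0.686+o(1)$. This proves the third bound. If $\omega=2$, then $\beta=1/2$ makes both exponents $1/2+o(1)$.

If $L\ge N^\kappa$, then (2) improves the second estimate to

$$\mathcal T(Lb_0,D,N)=O(D/N)\cdot\mathcal T(Lb_0,N,N)=O(LDN^{\beta+0.001}).$$

For $\beta=0.5286$, the two exponents are now at most $0.5294+o(1)$ and $0.5296$. This proves the second bound. ∎

**Remark B.2** (Zero-order hold). In this discretization, the write term is $X_{t,c}B_{t,n}(1-e^{-\Delta_{t,c}A_{c,n}})/A_{c,n}$. Suppose $A\ge1/M$ entrywise. Replace step $t$ by two steps. The first has step size zero and writes $-X_{t,c}B_{t,n}$. The second has step size $\Delta_{t,c}$, writes $X_{t,c}B_{t,n}$, and reads with $C_t$. After each pair, the state is the desired state multiplied entrywise by $A$. Lemma B.1 with $W_{c,n}=1/A_{c,n}$ then gives the outputs within the time bounds of Theorem 1.3.

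### B.3 Shared Rates

*Proof of Theorem 1.5.* Follow the proof of Lemma B.1 with $W=\mathbf 1$, computing only the gradient with respect to $Z$. Since the rows of $A$ are equal, every row of $W^r$ is the same vector $w$. For a block form of width $b$, this gives

$$\nabla_{Z_{I_k}}\Psi=\big(C_{I_k}\operatorname{diag}(w)B_{J_k}^\top\big)U_{J_k}.$$

For $b\le N$ we evaluate this formula directly. Since $N\le D$, the cost over the family is $O((L/b)\,\mathcal T(b,b,D))$. For $b>N$, Claim 4.3 has cost $O((L/N)\,\mathcal T(N,N,D))$. The total time is therefore

$$\widetilde O\Big(\max_{b\le N}\ (L/b)\,\mathcal T(b,b,D)\Big).$$

Square multiplication gives $\mathcal T(b,b,D)=O(Db^{\omega-1+\gamma})$. If $D\ge N^\kappa$, then (2) gives $\mathcal T(b,b,D)=O(Db^{1+\gamma})$. Both bounds follow. ∎

## C Limitations

Our results are asymptotic. They rely on fast matrix multiplication, and we claim no practical speedup at current state sizes. The algorithm needs the whole sequence in advance, so it covers training and prompt processing but not token-by-token generation. Theorems 1.4 and 1.6 are conditional. The upper and lower exponents meet as $\log D/\log N$ grows, and for all shapes if $\omega=2$. Otherwise, our stated bounds leave the exponent between $0.5$ and $0.53$ for long sequences, and between $0.5$ and $0.69$ in general.
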